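# Nonparametric inference from the end-to-end delay of $M/G/1$ queues in series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path consists of an unknown number of stable first-come first-served $M/G/1$ queues. Each is fed by its own independent traffic, which leaves after that queue. Probes of size zero are sent along the path at Poisson times, and only their sending times and total delays are recorded. We prove that these data determine the number of queues, their order, and the arrival rate and service-time distribution of each. We construct an estimator which, for every fixed path of this kind, finds the number of queues with probability tending to one. From $n$ probes it recovers all arrival rates, and all service-time distribution functions in the supremum norm, at rate $n^{-1/2}$. No smoothness is assumed, and no moment condition beyond stability.

*Keywords:* identifiability; $M/G/1$ queue; minimum distance estimation; network tomography; Poisson probing; regenerative processes; workload

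## 1. Introduction

Let $K\ge1$ single-server queues, called nodes, be placed in series. Jobs arrive at node $j$ in a Poisson process of rate $\lambda_j\in(0,\infty)$ and have independent service times with distribution $F_j$ on $(0,\infty)$. They are served in order of arrival and then leave the network. The inputs to different nodes are independent, and all nodes start empty. Put
$$\nu_j=\lambda_jF_j,\qquad \rho_j=\int x\,\nu_j(dx),\qquad \Lambda=\lambda_1+\dots+\lambda_K .$$
We call the ordered list $\nu=(\nu_1,\dots,\nu_K)$ a *tandem*. It is *stable* if every $\rho_j<1$.

Let $V_j(t)$ be the right-continuous workload at node $j$, and let $T_j(t)=t+V_j(t)$. A probe needs no service, but waits its turn at each node. If it is sent at time $t$, it leaves node $j$ at time $X_j(t)$ and has total delay $D(t)$, where
$$X_0(t)=t,\qquad X_j(t)=T_j(X_{j-1}(t)),\qquad D(t)=X_K(t)-t. \tag{1}$$
Probes are sent at the points $t_1<t_2<\cdots$ of an independent Poisson process of known rate. We observe $(t_i,D(t_i))$, $i\le n$, and wish to infer $K$ and $\nu$.

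For $K=1$ the delay is the workload. Write $\bar\nu_j(y)=\nu_j(y,\infty)$. The limiting workload distribution $G_j$ of a stable node satisfies the Pollaczek–Khintchine equation
$$G_j=(1-\rho_j)\delta_0+G_j\star(\bar\nu_j(y)\,dy). \tag{2}$$
Hansen and Pitts (2006) inverted (2) at the empirical distribution of periodically sampled workloads. Assuming a finite second moment, they obtained a functional central limit theorem, in an exponentially weighted norm, for the stationary excess distribution of $F_1$. They left convergence results for $F_1$ itself open. One of their motivations was the probing of communication networks (Sharma and Mazumdar 1998; Sharma 1999).

In a network a probe usually crosses several queues, and the limiting delay distribution is $G_1\star\dots\star G_K$. This distribution ignores the order of the nodes, and does not even determine $K$ (Section 5.1). We show that the dependence between delays contains all the missing information. Every stable tandem is determined by the law of the observations (Theorem 1). Moreover, there is one estimator such that, for every stable tandem, $\mathrm P(\hat K=K)\to1$ and
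$$\max_{j\le K}\Big\{|\hat\lambda_j-\lambda_j|+\sup_{x\ge0}|\hat F_j(x)-F_j(x)|\Big\}=O_P(n^{-1/2}) \tag{3}$$
(Theorem 3). The $F_j$ may be discrete, singular or of infinite variance, and different nodes may be identical.

The closest nonparametric results concern one node. For Poisson probes, Ravner (2025) obtains pointwise mean squared error $O(n^{-\eta/(1+\eta)})$ under smoothness of order $\eta$, a third moment and a known arrival rate, without using the sending times. For periodic probes, Jacobovic and Kobzantsev (2026) obtain pointwise risk $O(n^{-1/2}\log n)$ under smoothness and a second moment, without assuming stability.

For several nodes, Baccelli et al. (2009) set out a general programme of inverse problems for probing and treat a parametric product-form network. Glynn and Mandjes (2027) identify Jackson networks from the entry and exit records of the customers themselves. In their two-node tandem the service rates are determined only up to order. Delay tomography (Lo Presti et al. 2002; Chen et al. 2010) estimates link delay distributions by comparing overlapping paths. The model (1) is familiar from bandwidth estimation (Liu et al. 2008), but we know of no earlier nonparametric identification result for it with $K\ge2$.

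The idea is as follows. Just before the network empties, exactly one node is busy, say node $m$. At that moment an arrival at node $j$ can make $D$ jump only if $j\le m$. Repeated jumps from just above zero therefore reveal ordered sums over the nodes, of the kind studied by Diehl et al. (2020). These sums can be unravelled one node at a time.

Three further ideas are borrowed. Regeneration at zero observations is used as in Hansen and Pitts (2006). Two probes in one busy period measure the work that arrived between them; this is the packet-pair principle, which also underlies Jacobovic and Kobzantsev (2026). We pass from uniqueness to a Lipschitz bound by a compactness argument of a kind standard in inverse problems (see Stefanov and Uhlmann 2009).

Section 2 collects preliminary facts. Section 3 states the identification results and Section 4 the estimation results. Section 5 gives two examples. All proofs are in Section 6, and Section 7 discusses what remains open.

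## 2. Preliminaries

A *test function* is a Lipschitz function on $[0,\infty)$ with compact support. A job of length $x$ arriving at node $j$ at time $u$ is written $(j,u,x)$. The unit vectors of $\mathbb R^K$ are $e_1,\dots,e_K$, and $\mathbf 1$ is their sum.

Let $\mathcal M$ be the space of finite signed measures on $(0,\infty)$. For $h\in\mathcal M$ put $\bar h(y)=h(y,\infty)$ and
$$\|h\|=\sup_{y\ge0}|\bar h(y)|,\qquad |h|_b=\int_0^b|\bar h(y)|\,dy,$$
and let $\|h\|_{TV}$ be the total variation. For vectors of measures we sum over coordinates. The *size* of a linear operator between such spaces is the larger of its operator norms for $\|\cdot\|$ and for $\|\cdot\|_{TV}$.

### 2.1. Paths and regenerative structure

The following properties come directly from (1).

**(P1)** Each $X_j(t)$ is right-continuous and non-decreasing in $t$, and non-decreasing in every service time. We have $D\ge\max_jV_j$, and $D(t)=0$ exactly when all nodes are empty at time $t$. The path of $X_K\wedge b$ depends only on the arrivals in $[0,b]$.

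**(P2)** While positive, $D$ has slope $-1$ between upward jumps. A jump at $t$ requires an arrival at time $t$ at a node whose predecessors are all empty. (Consider the first $j$ for which $X_j$ jumps at $t$.) Such an arrival does not affect $D$ on $[0,t)$. It need not cause a jump, since a backlog downstream may hide it.

**(P3)** The vector $W(t)$ of waiting times $W_j(t)=X_j(t)-X_{j-1}(t)$ is a time-homogeneous Markov process. Indeed, condition on the nodes one after another. Given $W$ on $[0,t]$, the arrivals at the nodes $j$ after the times $X_{j-1}(t)$ are again independent Poisson inputs.

Put $t_0=0$, $s_i=t_i-t_{i-1}$, $D_i=D(t_i)$ and $g_i=s_i+D_i-D_{i-1}$. Thus $g_i\ge0$ is the gap between two consecutive probes at the exit. Let $0=i_0<i_1<\cdots$ be the indices with $D_i=0$, and let $N_n$ be the number of them in $\{1,\dots,n\}$.

**Lemma 1.** *For a stable tandem, the cycles $\{(s_i,D_i,g_i):i_{l-1}<i\le i_l\}$, $l\ge1$, are independent and identically distributed, and $N_n/n\to\prod_j(1-\rho_j)$ almost surely.*

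### 2.2. Emptiness functions and exit kernels

Put $p_j(t)=\mathrm P(V_j(t)=0)$ and $p=\prod_jp_j$, so that $p(t)=\mathrm P(D(t)=0)$. If $J_j(t)$ is the work arriving at node $j$ in $[0,t]$, then (Takács 1967)
$$p_j(t)=\mathrm E\,(1-J_j(t)/t)^+\ \longrightarrow\ (1-\rho_j)^+,\qquad t\to\infty. \tag{4}$$
Define the column vector $r(t)$ by
$$r_j(t)=\frac1{p_j(t)}\int \mathrm P(V_j(t)=0\mid V_j(0)=x)\,\nu_j(dx).$$

A *clearing time with label $m$* is a time at which all nodes are empty and just before which node $m$ alone is busy. Let $\mathcal C_m$ be the set of these times. Almost surely every return of $D$ to zero is a clearing time. The labels are not observed.

Let $\mathrm N_j$ denote expectation for the network started with a single job of length $x$ at node $j$, integrated against $\nu_j(dx)$.

**Lemma 2.** *The function $r_j$ is right-continuous and locally of bounded variation. It vanishes at $0$, is positive for large $t$, and satisfies*
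$$\int_0^tr_j(u)\,du=\lambda_jt+\log p_j(t). \tag{5}$$
*For a test function $\phi$ we have $\mathrm E\sum_{c\in\mathcal C_m}\phi(c)=\int\phi\,p\,r_m\,dt$ and $\mathrm N_j\sum_{c\in\mathcal C_m}\phi(c)=R_{jm}$, where*
$$R=\int\phi(t)p(t)\,\{\operatorname{diag}(dr(t))+r(t)r(t)^{\mathsf T}dt\}. \tag{6}$$

Let $\Theta_j(x,\cdot)$ be the law of $T_j(x)$. The distribution of $D(0)$ under $\mathrm N_j$ is
$$\mu_j=\nu_j\Theta_{j+1}\cdots\Theta_K .$$
In particular $\mu_K=\nu_K$.

**Lemma 3.** *If $\rho_j<1$, then $h\mapsto h\Theta_j$ is a bijection of $\mathcal M$ whose inverse has finite size.*

## 3. Identification of the tandem

Let $U$ be the $K\times K$ matrix with entries $U_{mj}=1(j\le m)$. Fix non-negative test functions $\phi_0,\phi,\psi$, and let $R$ be given by (6). We use three functionals $\chi(\tau)$ of the evolution after a time $\tau$. Each comes with the vector $z=(\mathrm N_j\chi(0))_{j\le K}$:

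1. $\chi(\tau)=\psi(D(\tau))$, with $z=\int\psi\,d\mu$. Here $\psi\equiv1$ is also allowed.
2. $\chi(\tau)=\int\psi(t)1(D(\tau+t)=0)\,dt$, with $z=\int\psi\,p\,r\,dt$.
3. $\chi(\tau)=\sum_{c\in\mathcal C_m,\,c>\tau}\phi(c-\tau)$, with $z=Re_m$.

The first two are functionals of $D$ alone. For $k\ge0$ and $\varepsilon>0$ let
$$Z_\varepsilon=\varepsilon^{-k-1}\sum_{\tau_0<\dots<\tau_k}\phi_0(\tau_0)\prod_{i=1}^k\phi(\tau_i-\tau_{i-1})\,\chi(\tau_k),$$
where the $\tau_i$ run over the jump times of $D$ with $0<D(\tau_i-)\le\varepsilon$.

**Proposition 1.** *For every tandem, stable or not, and even if infinite service times are allowed,*
$$\lim_{\varepsilon\downarrow0}\mathrm EZ_\varepsilon=\int\phi_0(s)p(s)\,r(s)^{\mathsf T}U(RU)^kz\,ds. \tag{7}$$

Choose $t^*$ so large that all the numbers $a_j=\int_{t^*}^{t^*+1}r_j(t)\,dt$ are positive. For $z\in\mathbb R^K$ define the polynomials
$$\Pi(\zeta)=\prod_{l=1}^K(1-\zeta a_l),\qquad \Pi_z(\zeta)=\sum_{j=1}^Kz_j\prod_{l<j}(1-\zeta a_l). \tag{8}$$

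**Proposition 2.** *The law of $D$ determines $\Pi$. It also determines $\Pi_z$ for $z=r(t)$, $t\ge0$, and for $z=\int\psi\,d\mu$.*

The degree of $\Pi$ is $K$, and the leading coefficients in (8) isolate the last node. This leads to the first main result.

**Theorem 1.** *Let $\nu$ be a stable tandem and let $\nu'$ be any tandem, with any number of nodes. If the observations $(t_i,D_i)_{i\ge1}$ have the same law under both, or equivalently if the processes $D$ do, then $K'=K$ and $\nu_j'=\nu_j$ for every $j$.*

## 4. Estimation of the service-time distributions

### 4.1. An inverse Lipschitz bound

Let $Q_L^\nu$ be the distribution function on $\mathbb R^{3L}$ of $(s_i,D_i,g_i)_{i\le L}$. For two sequences $Q,Q'$ of such functions put
$$d(Q,Q')=\sum_{L\ge1}2^{-L}\sup|Q_L-Q_L'|,$$
and write $d(\nu,\nu')=d(Q^\nu,Q^{\nu'})$.

**Theorem 2.** *Let $\nu$ be a stable tandem with $K$ nodes, and let $M<\infty$. There is a constant $C$, depending on $\nu$, $M$ and the probing rate, such that*
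$$\|\nu'-\nu\|\le C\,d(\nu',\nu)$$
*for every stable tandem $\nu'$ with $K$ nodes and $\Lambda'\le M$.*

### 4.2. A minimum distance estimator

Let $N$ be the largest power of $2$ not exceeding $N_n$, with $N=0$ if $N_n=0$. For $L\le N$, let $\hat Q_L$ be the empirical distribution function of the $\lfloor N/L\rfloor$ blocks of $L$ probes that follow the indices $i_0,i_L,i_{2L},\dots$. For $L>N$ put $\hat Q_L=0$.

Define the *complexity* of a tandem as $K+\lceil\Lambda\rceil$. Let $\hat c$ be the least complexity of a stable tandem $\nu'$ with $d(\hat Q,Q^{\nu'})\le n^{-1/3}$, and put $\hat c=2$ if there is none. Following the minimum distance method (Wolfowitz 1957), let $\hat\nu$ be any stable tandem of complexity at most $\hat c$ that minimizes $d(\hat Q,Q^{\nu'})$ over this class to within $1/n$. Its parameters are $\hat K$, $\hat\lambda_j$ and $\hat F_j$. If the choice is not measurable, read the next theorem in terms of outer probability.

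**Theorem 3.** *For every stable tandem, $\mathrm P(\hat K\ne K)\to0$ and (3) holds.*

The rate in (3) cannot be improved locally uniformly. Replace $\nu_j$ by $(1+n^{-1/2}\varphi)\nu_j$ with $\varphi$ bounded. The two laws of the complete input on $[0,Cn]$ are contiguous, and for large $C$ all $n$ probes have left by time $Cn$ with probability tending to one.

## 5. Examples

### 5.1. Exponential service times

Take $0<\gamma_0<\gamma_1<\dots<\gamma_K$. Let node $j$ have arrival rate $\gamma_j-\gamma_{j-1}$ and exponential service times of rate $\gamma_j$. By (2), the limiting delay has Laplace transform
$$\prod_{j=1}^K\frac{\gamma_{j-1}(\gamma_j+\theta)}{\gamma_j(\gamma_{j-1}+\theta)}=\frac{\gamma_0(\gamma_K+\theta)}{\gamma_K(\gamma_0+\theta)} .$$
This depends only on the endpoints $\gamma_0$ and $\gamma_K$. So tandems of every length, with their nodes in every order, share the delay distribution of one $M/M/1$ queue. Theorem 1 distinguishes all of them.

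### 5.2. Two nodes

Let $K=2$. Jumps of $D$ from zero occur according to the measure $\mu_1+\mu_2$. If $D(s)$ is just above zero, the busy node is $m$ with probability proportional to $r_m(s)$. Jumps then occur according to $\mu_1+r_2(s)\mu_2/(r_1(s)+r_2(s))$. For large $s$ the difference between the two jump measures is a positive multiple of $\mu_2=\lambda_2F_2$. Normalizing it gives $F_2$, whatever $F_1$ may be.

## 6. Proofs

### 6.1. Proofs of the preliminary lemmas

*Proof of Lemma 1.* If $D_i=0$, all nodes are empty at $t_i$ and all earlier probes have left. The strong Markov property of the inputs gives the first claim. By (4), $\mathrm P(D_n=0)=\mathrm Ep(t_n)\to\prod_j(1-\rho_j)>0$. The elementary renewal theorem and the strong law give the second. □

*Proof of Lemma 2.* Conditioning on the first arrival gives
$$p_j(t)=e^{-\lambda_jt}+\int_0^te^{-\lambda_j(t-u)}p_j(u)r_j(u)\,du .$$
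Hence $p_j$ is Lipschitz and $dp_j=(r_j-\lambda_j)p_j\,dt$, which is (5). Decomposing instead at the last emptying time shows that the emptying times of node $j$ have mean measure $p_jr_j\,dt$.

Let $m_j$ be their mean measure under $\mathrm N_j$. The same decomposition gives $p_j(t)r_j(t)=\int_{(0,t]}e^{-\lambda_j(t-u)}m_j(du)$. This yields the stated properties of $r_j$, and
$$m_j=d(p_jr_j)+\lambda_jp_jr_j\,dt=p_j\,(dr_j+r_j^2\,dt).$$

A clearing time with label $m$ is an emptying time of node $m$ at which the other nodes are empty; ties have probability zero. The nodes are independent and $\mathrm N_j1(V_j(t)=0)=p_j(t)r_j(t)$. Multiplying gives both formulas. □

*Proof of Lemma 3.* We drop the index $j$. The law of $V(x)$ increases stochastically in $x$ and converges to $G$ in total variation (Asmussen 2003, Chapter X). By (2), $G$ has the convolution inverse $(\delta_0-\bar\nu(y)dy)/(1-\rho)$, a finite signed measure on $[0,\infty)$.

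*Total variation.* For $v\ge0$ and $\delta>0$,
$$e^{-\lambda\delta}\,\mathrm P(V(x)\le v+\delta)\le \mathrm P(V(x+\delta)\le v)\le \mathrm P(V(x)\le v).$$
So $\Theta(x,\cdot)$ consists of an atom $p(x)\ge1-\rho$ at $x$ and a density bounded by $\lambda$ on $(x,\infty)$.

Split $\mathcal M$ into the measures on $(0,b]$ and those on $(b,\infty)$. Then $\Theta$ is block triangular. The first diagonal block is a Volterra operator of the second kind with bounded kernel, and is invertible. For large $b$ the second is a small perturbation of convolution with $G$, and is also invertible. Thus $\Theta$ is a bijection with inverse bounded in total variation.

*Supremum norm.* Put $H(y)=h(0,y]$; the norms $\sup|H|$ and $\|h\|$ are equivalent. Before time $y$, the process $T$ can pass the level $y$ only by a jump. Hence, for $x\le y$,
$$\mathrm P(T(x)\le y)=p(y)+\int_x^y\ell(u,y)\,du,\qquad \ell(u,y)=\mathrm E[\bar\nu(y-T(u));\,T(u)\le y]\le\lambda .$$
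It follows that $(h\Theta)(0,y]=\int H(y-v)\,\alpha_y(dv)$, where $\alpha_y$ is the probability measure $p(y)\delta_0+\ell(y-v,y)1(v<y)\,dv$. Gronwall's inequality gives $\sup_{y\le b}|H(y)|\le C_b\|h\Theta\|$.

As $y\to\infty$, $\ell(y-v,y)\to(\bar\nu\star G)(v)$. By (2) and Scheffé's lemma, $\alpha_y\to G$ in total variation. Given $\delta>0$, we can therefore choose $b$ so that
$$\sup|H\star G|\le C\|h\Theta\|+\delta\sup|H|.$$
Convolving with the inverse of $G$ and taking $\delta$ small gives $\sup|H|\le C\|h\Theta\|$. □

### 6.2. Proof of Proposition 1

Choose $b$ so that $Z_\varepsilon$, $\varepsilon\le1$, depends only on the arrivals in $[0,b]$. We apply (P2) and the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4). They show that $\mathrm EZ_\varepsilon$ is obtained from
$$\varepsilon^{-k-1}\int_{\tau_0<\dots<\tau_k}1_{\mathcal A}\;\phi_0(\tau_0)\prod_{i=1}^k\phi(\tau_i-\tau_{i-1})\,\chi(\tau_k)\,d\tau_0\cdots d\tau_k \tag{9}$$
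by averaging over an input $\omega$, integrating against $\prod_i\nu_{j_i}(dx_i)$, and summing over $j_0,\dots,j_k$. Here the jobs $(j_i,\tau_i,x_i)$ are added to $\omega$ one after another, and $\chi$ is evaluated after the last addition. The event $\mathcal A$ requires, for every $i$, that:

- before job $i$ is added, $0<D(\tau_i)\le\varepsilon$ and nodes $1,\dots,j_i-1$ are empty at $\tau_i$;
- adding job $i$ makes $D$ jump.

Between two jumps, $D$ spends time at most $\varepsilon$ in $(0,\varepsilon]$. Integrating in the order $\tau_k,\dots,\tau_0$ therefore bounds (9) by a polynomial in the number of arrivals in $[0,b]$, uniformly in $\varepsilon$ and the $x_i$. It suffices to find the limit of (9) for fixed $x_i>0$ and almost every $\omega$.

Consider $\omega$ and the finitely many inputs obtained by adding the jobs, in order, at clearing times in $[0,b]$. Almost surely, in none of them does a service completion coincide with an arrival of $\omega$ or with a completion at another node. Since $D\ge\max_jV_j$, for small $\varepsilon$ the relevant part of $\{0<D\le\varepsilon\}$ is the union of the intervals $[c-\varepsilon,c)$ over clearing times $c$. In such an interval no job arrives, and only the node $m$ labelling $c$ is busy.

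Once $\varepsilon<x_0$, the jump is automatic. So the condition on $\tau_0$ is exactly that it lies in one of these intervals and that $j_0\le m$. At time $c$ the network then contains only the added job. Its remaining length is $x_0$ if $j_0=m$, and $x_0-(c-\tau_0)$ if $j_0<m$. All later completion times are thus within $\varepsilon$ of those obtained by adding the job at time $c$. As there are no ties, the order of later events and the labels are unchanged for small $\varepsilon$.

The argument can be repeated for $\tau_1,\dots,\tau_k$, and each of the three functionals $\chi$ is continuous under these displacements. Hence (9) converges to
$$\sum_{c_0<\dots<c_k}\ \prod_{i=0}^k1(j_i\le m_i)\;\phi_0(c_0)\prod_{i=1}^k\phi(c_i-c_{i-1})\,\chi(c_k).$$
Here $c_i$ runs over the clearing times of the input with the previous jobs added at $c_0,\dots,c_{i-1}$, and $m_i$ is its label. The strong Markov property at clearing times and Lemma 2 give (7). Neither this argument nor the proof of Lemma 2 uses stability, and the formulas remain valid with infinite service times. □

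### 6.3. Proof of Theorem 1

We prove an infinitesimal version at the same time, since it is needed for Theorem 2.

A *weight* is a random function
$$\Phi(t)=\int_{0=u_0<u_1<\dots<u_k<t}\ \prod_{i=1}^k\phi_i(u_i-u_{i-1})\psi_i(D(u_i))\;\phi_{k+1}(t-u_k)\,du_1\cdots du_k,$$
where $k\ge0$ and all $\phi_i,\psi_i$ are test functions. It is continuous, bounded and compactly supported. A *smooth statistic* is $\int\Phi(t)\psi(D(t))\,dt$ with $\psi$ a test function. By right-continuity, the expectations of the smooth statistics determine the law of $D$.

Dividing each $\phi_i$ by the exponential density of the spacings expresses such an expectation as that of a product of functions of $s_i$ and $D_i$. This proves the equivalence stated in Theorem 1. A function of bounded variation is a signed mixture of indicators of half-lines. Hence
$$|\mathrm E_{\nu'}f-\mathrm E_\nu f|\le C\,d(\nu',\nu) \tag{10}$$
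whenever $f$ is a product of functions of bounded variation of the coordinates $(s_i,D_i,g_i)_{i\le L}$. The constant depends only on $L$ and on the suprema and variations of the factors. In particular, (10) holds for smooth statistics.

Next let $f$ depend only on the arrivals in $[0,b]$, and be bounded by a polynomial in their number. Then
$$\mathrm E_\nu f=e^{-\Lambda b}\sum_{q\ge0}\frac1{q!}\int f\,d(\nu\otimes\mathrm{Leb}_{[0,b]})^{q}. \tag{11}$$
Write $f^{j,u,x}$ for $f$ with the job $(j,u,x)$ added. The derivative of (11) in the direction $h=(h_1,\dots,h_K)$ is
$$\partial_h\mathrm E_\nu f=\sum_j\int\Gamma_j^\nu(x)\,h_j(dx),\qquad \Gamma^\nu_j(x)=\int_0^b\mathrm E_\nu[f^{j,u,x}-f]\,du \tag{12}$$
(Last and Penrose 2017, Chapter 19). For $h=\nu'-\nu$ it follows that
$$\mathrm E_{\nu'}f-\mathrm E_\nu f=\int_0^1\partial_h\mathrm E_{\nu+\theta h}f\,d\theta. \tag{13}$$

**Proposition 3.** *Let $\nu$ be stable, and let $h_1,\dots,h_K$ be finite signed measures on $(0,\infty]$. If $\partial_h\mathrm E_\nu f=0$ for every smooth statistic $f$, then $h=0$.*

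*Proof of Proposition 2, Theorem 1 and Proposition 3.* In Case A, two tandems $\nu,\nu'$ give the same law of $D$, and $t^*$ is large enough for both. We call a quantity *determined* if it has the same value for both. In Case B, the hypothesis of Proposition 3 holds, and a quantity is *determined* if its derivative $\partial_h$ vanishes. In either case sums, products and quotients of determined quantities are determined.

*Step 1: the limits (7) are determined for the first two choices of $\chi$.* In Case A this is clear.

In Case B, (12) defines a finite signed measure of total mass zero on the paths of $X_K\wedge b$. By hypothesis and right-continuity, it vanishes on the events $\{X_K(u_i)\le y_i,\ i\le k\}$ with $y_i<b$. It therefore vanishes identically. Thus $p(t)$ and $\mathrm EZ_\varepsilon$ are determined.

It remains to exchange $\partial_h$ with the limit in $\varepsilon$. For a non-negative direction $h$, (11) shows that $e^{\theta b\|h\|_{TV}}\mathrm E_{\nu+\theta h}Z_\varepsilon$ is a power series in $\theta$ with non-negative coefficients. By Proposition 1 it converges as $\varepsilon\downarrow0$ for every $\theta\ge0$. By Vitali's theorem the derivatives at $0$ converge too. Signed directions follow by linearity.

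Summing $\phi_0(\tau)\chi(\tau)$ over the jumps from zero gives expectation $\mathbf 1^{\mathsf T}z\int\phi_0p\,dt$, so $\mathbf 1^{\mathsf T}z$ is also determined. Now vary $\phi_0$ and $\psi$. Both $r$ and $\partial_hr$ are right-continuous, the latter by (12). Hence
$$\mathbf 1^{\mathsf T}z\qquad\text{and}\qquad r(s)^{\mathsf T}U(RU)^kz$$
are determined for all $s$ and $k$, when $z=r(t)$ or $z=\int\psi\,d\mu$.

*Step 2: the polynomials are determined.* Let $\kappa$ equal $1$ on $[0,t^*]$, decrease linearly to $0$ at $t^*+1$, and vanish afterwards. Since $p$ is determined, we may take $\phi=\kappa/p$. Integration by parts in (6) gives
$$R=A+\int\kappa\,rr^{\mathsf T}dt,\qquad A=\operatorname{diag}(a_1,\dots,a_K). \tag{14}$$
Expanding at the first occurrence of the second term,
$$r(s)^{\mathsf T}U(RU)^kz=r(s)^{\mathsf T}U(AU)^kz+\sum_{i<k}\int\kappa(t)\,\big[r(s)^{\mathsf T}U(AU)^ir(t)\big]\big[r(t)^{\mathsf T}U(RU)^{k-1-i}z\big]dt .$$
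By induction on $k$, $r(s)^{\mathsf T}U(AU)^kz$ is determined. Integrating over $s\in[t^*,t^*+1]$, and using Step 1 for $k=0$, shows that $\mathbf 1^{\mathsf T}(AU)^kz$ is determined for all $k\ge0$.

This quantity is the sum of $a_{m_1}\cdots a_{m_k}z_j$ over $m_1\ge\dots\ge m_k\ge j$. So, as formal power series,
$$\sum_{k\ge0}\zeta^k\,\mathbf 1^{\mathsf T}(AU)^kz=\sum_jz_j\prod_{l\ge j}(1-\zeta a_l)^{-1}=\frac{\Pi_z(\zeta)}{\Pi(\zeta)} . \tag{15}$$
We may take $z=a$, which is an average of the vectors $r(t)$. The sum then telescopes to give $1+\zeta\Pi_a/\Pi=1/\Pi$. Thus $\Pi$ is determined, and then so is $\Pi_z$. This proves Proposition 2.

*Step 3: the nodes are determined.* From now on $\nu$ is stable. In Case A the degree of $\Pi$ gives $K'=K$. We use downward induction on $j$, and suppose that $\nu_l$ is determined for all $l>j$.

For every $i\ge j$, the polynomial $\Pi^{(i)}=\prod_{l\le i}(1-\zeta a_l)$ is then determined. So is
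$$\sum_{i\le j}z_i\Pi^{(i-1)}=\Pi_z-\sum_{i>j}z_i\Pi^{(i-1)} .$$
Its coefficient of $\zeta^{j-1}$, divided by the coefficient of $\zeta^j$ in $\Pi^{(j)}$, equals $-z_j/a_j$. Hence $r_j/a_j$ and $\mu_j/a_j$ are determined. The kernels $\Theta_l$, $l>j$, are determined, preserve total mass and are injective by Lemma 3. So $\nu_j/a_j$ is determined, including any mass at infinity. Only a scale factor remains.

In Case A we have $\nu_j'=c\nu_j$ and $r_j'=cr_j$ with $c=a_j'/a_j>0$, where primes refer to $\nu'$. By (5), $p_j'=p_j^{\,c}$. By (4), $(1-c\rho_j)^+=(1-\rho_j)^c$. The right side is positive and strictly convex in $c$, and it agrees with $1-c\rho_j$ at $c=0$ and $c=1$. Hence $c=1$.

In Case B we have $h_j=c\nu_j$ and $\partial_hr_j=cr_j$ with $c=\partial_ha_j/a_j$. By (5), $\partial_h\log p_j(t)=c\log p_j(t)$. By (4) and (12),
$$\partial_hp_j(t)=-c\int\mathrm E\big[x\wedge(t-J_j(t))^+\big]\,\nu_j(dx)\longrightarrow-c\rho_j,\qquad t\to\infty .$$
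Thus $c\rho_j/(1-\rho_j)=-c\log(1-\rho_j)$. Since $\rho/(1-\rho)>-\log(1-\rho)$ on $(0,1)$, we get $c=0$.

In both cases $\nu_j$ is determined, which completes the induction. □

### 6.4. Proof of Theorem 2

We may assume $M\ge\Lambda$. We first show that certain expectations depend on $\nu$ only through the weak seminorms $|\cdot|_b$. We then show that the gaps between close probes control everything else.

**Lemma 4.** *Let $u_1<\dots<u_k$ and*
$$f=\prod_{i<k}\psi_i(D(u_i))\;\Psi(W(u_k)).$$
*Here the $\psi_i$ are test functions, $|\Psi|\le1$ is measurable, and $\Psi(w)=0$ when $u_k+\sum_jw_j>b$. Suppose that $\Lambda\le M$; null nodes $\nu_j=0$ are allowed. Then $\Gamma_j^\nu$ in (12) vanishes at $0$, is constant on $[b,\infty]$, and is Lipschitz with a constant $C$ depending only on $k$, $b$, $M$ and the $\psi_i$. Consequently, if also $\Lambda'\le M$,*
$$|\mathrm E_{\nu'}f-\mathrm E_\nu f|\le C|\nu'-\nu|_b .$$

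*Proof.* Condition on the nodes before $j$. This fixes the times $c_1\le\dots\le c_k$ at which the probes enter node $j$. If $c_k>b$, then $f=0$ with or without an added job. A job added after $c_k$ has no effect. One added before $c_k$ with length at least $b$ makes $f=0$. It remains to compare $\int_0^{c_k}\mathrm Ef^{j,u,x}\,du$ at $x$ and at $x+\delta$, when $c_k\le b$.

Give the pairs ($u$, input at node $j$), $u\le c_k$, the product of Lebesgue measure and the input law. Let $u_*\le u$ be the start of the busy period containing the added job. Suppose that $u_*\ge\delta$ and that the node is idle on $[u_*-\delta,u_*)$. Move all arrivals in $[u_*,u]$, including the added one, earlier by $\delta$, and lengthen the added job by $\delta$.

This map is a bijection onto the pairs with $u\le c_k-\delta$ and no arrival in $(u,u+\delta]$. Its inverse moves the same arrivals back. It is piecewise a translation of arrival times, so it preserves measure. The complement of its range has measure at most $(1+Mb)\delta$, and therefore so has the complement of its domain.

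The map leaves $T_j(c)$ unchanged for $c\ge u$. Hence $W(u_k)$ is exactly unchanged. For $i<k$, $T_j(c_i)$ changes by at most $\delta$ unless an arrival, possibly the added one, lies in $(c_i,c_i+\delta]$. This exception has measure at most $(1+Mb)\delta$. At each later node the change stays at most $\delta$ unless an arrival falls between the old and new entrance times. By independence, this has total probability at most $M\delta$.

So outside a set of measure $O(\delta)$, every $D(u_i)$ moves by at most $\delta$ and $f$ changes by $O(\delta)$. This proves the Lipschitz property. The last claim follows from (13) and $\int\Gamma_j\,dh_j=\int_0^b\bar h_j\,d\Gamma_j$. □

Integrating over the probe times gives the same conclusions for every smooth statistic.

**Lemma 5.** *Let $\nu$ and $\nu^n$ be stable tandems with $K_n$ and $\Lambda_n$ bounded and $d(\nu^n,\nu)\to0$. Then $\liminf K_n\ge K$ and $\liminf\Lambda_n\ge\Lambda$. If $K_n=K$ for all $n$, then $|\nu^n-\nu|_b\to0$ for every $b$.*

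*Proof.* Every subsequence has a further subsequence along which $K_n$ is constant and each $\bar\nu_j^n$ converges almost everywhere. Since $\bar\nu^n_j(y)\le1/y$, the limits are tails of finite measures $\nu_j^*$ on $(0,\infty)$, possibly null. Their total mass is at most the lower limit of $\Lambda_n$ along the subsequence. By Lemma 4 and (10), smooth statistics have the same expectations under $\nu^*$ and $\nu$. By Theorem 1, deleting the null nodes of $\nu^*$ leaves $\nu$. All three claims follow. □

From here to the end of the proof of Proposition 4, $\nu'$ is as in Theorem 2, $h=\nu'-\nu$, and primes refer to $\nu'$. The operators below may depend on $\nu'$, but they are linear maps defined on all of $\mathcal M^K$. Our bounds on their sizes do not depend on $\nu'$.

**Lemma 6.** *Let $Z$ be the exit time of a probe, or the positive part of its excess over a constant. Suppose that a job added at node $j$ at time $u$ can change $Z$ only if $u$ lies in a random interval $I_j$. Then the difference between the laws of $Z$ on $(0,\infty)$ under $\nu'$ and $\nu$ is $\mathcal Kh$, where $\mathcal K$ has size at most $2\sup_{j,\,0\le\theta\le1}\mathrm E_{\nu+\theta h}|I_j|$.*

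*Proof.* Apply (12) and (13) to $1(Z>y)$. They express the difference as the integral of $\mathrm E_{\nu+\theta h}[\delta_{Z^{j,u,x}}-\delta_Z]$ against $d\theta\,du\,h_j(dx)$, summed over $j$. Replacing the last factor $h_j$ by an arbitrary measure defines $\mathcal K$. The total variation bound is immediate. By (P1), the function $x\mapsto1(Z^{j,u,x}>y)-1(Z>y)$ is the indicator of a half-line, possibly empty. This gives the bound for $\|\cdot\|$. □

We apply this twice. For $c\le c'$, the increment $T_j(c')-T_j(c)$ is at most $c'-c$ plus the work arriving in $(c,c']$. So a stable node at most doubles the expected distance between two probes.

First write
$$\mu_j'-\mu_j=h_j\Theta_{j+1}\cdots\Theta_K+\nu_j'(\Theta'_{j+1}\cdots\Theta_K'-\Theta_{j+1}\cdots\Theta_K).$$
Since $\int x\,\nu'_j(dx)<1$, Lemma 6 expresses the last term as an operator of size at most $2^{K+1}$ applied to $(h_{j+1},\dots,h_K)$. Thus
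$$\mu'-\mu=\mathcal Dh \tag{16}$$
with $\mathcal D$ triangular. By Lemma 3, $\mathcal D$ is a bijection of $\mathcal M^K$ whose inverse has size at most $C$.

Second, let $\Xi_{w,s}$ be the law on $(0,\infty)$ of the gap $g=X_K(s)-X_K(0)$, given $W(0)=w$. Taking $I_j=(X_{j-1}(0),X_{j-1}(s)]$ gives
$$\Xi'_{w,s}-\Xi_{w,s}=\mathcal K_{w,s}h,\qquad \operatorname{size}(\mathcal K_{w,s})\le2^{K+1}s. \tag{17}$$

When only one node is busy we need the leading term of (17). Let $\sigma_v$ shift a measure to the left by $v$ and restrict it to $(0,\infty)$. This operator has size at most $1$.

**Lemma 7.** *Let $0<s\le\eta<v\le2\eta\le1$ and $w=ve_m$. Then*
$$\Xi'_{w,s}-\Xi_{w,s}=s(\mu_m'-\mu_m)+\sum_{j<m}\int_0^s\sigma_{v-u}(\mu'_j-\mu_j)\,du+\mathcal E_{w,s}h,$$
*where $\mathcal E_{w,s}$ has size at most $C\eta^2$.*

*Proof.* Take Poisson inputs on $(0,\infty)$ at all nodes. To realize the state $w$, start node $m$ with workload $v$ and its predecessors empty at time $0$. Start its successors empty at time $v$, ignoring their earlier arrivals. Let $N$ be the number of arrivals in $[0,v]$ at all nodes, ignored or not, and let $\Sigma$ be their total length.

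For each job $(j,u,x)$ with $j\le m$ and $u\le s$ define a variable $Z_{j,u,x}$ as follows. If $j<m$, start nodes $j+1,\dots,K$ empty at time $u$, with the same inputs. Let a probe leave node $j$ at time $u+x$, and let $Z_{j,u,x}$ be the positive part of its exit time minus $v$. If $j=m$, do the same with $v$ in place of $u$. For $y\ge0$ put
$$f_y=1(g>y)-\sum_{(j,u,x)}1(Z_{j,u,x}>y).$$
By the Mecke formula, the sum has expectation $s\bar\mu_m(y)+\sum_{j<m}\int_0^s\bar\mu_j(y+v-u)\,du$. So $\mathcal E_{w,s}$ is the operator obtained from (12) and (13) for $f_y$, as in Lemma 6.

We claim that $f_y=0$ when $N\le1$. If there is no job with $j\le m$ and $u\le s$, both probes exit at $v$ and the sum is empty. Otherwise there is one such job, and three cases arise.

- If $j=m$, the second probe leaves node $m$ at $v+x$, so $g=Z_{m,u,x}$.
- If $j<m$ and $u+x\le v$, then $g=Z_{j,u,x}=0$.
- If $j<m$ and $u+x>v$, the second probe leaves node $j$ at $u+x$. The later nodes are empty at time $v$ in both constructions, so $g=Z_{j,u,x}$.

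Now add a job at a time $u\le v$. This changes $f_y$ only if $N\ge1$. As a function of the added length, the change is a signed sum of at most $N+2$ indicators of half-lines. These times therefore contribute at most $2v\,\mathrm E[N+2;\,N\ge1]=O(\eta^2)$ to the size.

A job added at a time $u>v$ changes $f_y$ only if $N\ge2$. It changes one of the at most $N+1$ variables $g$, $Z_{j,u',x'}$ only if $u-v$ is at most the value of that variable. Each workload at time $v$ is at most the work that arrived at that node in $[0,v]$. By the doubling bound, each of these variables has conditional mean at most $2^K\Sigma$, given the arrivals in $[0,v]$. These times contribute at most
$$2^{K+1}\,\mathrm E[(N+1)\Sigma;\,N\ge2]\le2^{K+1}Kv\,\mathrm E[N+2;\,N\ge1]=O(\eta^2),$$
by the Mecke formula and stability. All expectations here are under $\nu+\theta h$, and the bounds are uniform in $\theta\in[0,1]$. □

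The next lemma shows that the past of $D$ can be weighted so as to select any one label.

**Lemma 8.** *There are linear combinations $\Phi_1,\dots,\Phi_K$ of weights such that $\mathrm E_\nu\sum_{c\in\mathcal C_m}\Phi_i(c)=1(i=m)$.*

*Proof.* Otherwise some $\gamma\ne0$ in $\mathbb R^K$ satisfies
$$\sum_m\gamma_m\,\mathrm E\sum_{c\in\mathcal C_m}\Phi(c)=0$$
for every weight $\Phi$. By right-continuity and a monotone class argument, this identity extends to every integrable functional $\Phi(c)$ of $c$ and the path of $D$ on $[0,c)$.

Lemma 2, and Proposition 1 with the third choice of $\chi$, now give $r(s)^{\mathsf T}(UR)^k\gamma=0$ for all $s$ and all $k\ge0$. With $R$ as in (14), the second term of $R$ annihilates every vector $(UR)^k\gamma$. Hence $(UR)^k\gamma=(UA)^k\gamma$. Integrating over $s\in[t^*,t^*+1]$ gives $\mathbf 1^{\mathsf T}(AU)^kA\gamma=0$ for all $k$.

By (15), $\Pi_{A\gamma}=0$. The polynomials $\prod_{l<j}(1-\zeta a_l)$ have distinct degrees, so $A\gamma=0$. This is a contradiction. □

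**Proposition 4.** *There are $b$ and $C$, not depending on $\nu'$, such that $h=h^\flat+h^\sharp$ with*
$$\|h^\flat\|\le C\,d(\nu',\nu),\qquad \|h^\sharp\|_{TV}\le C|h|_b .$$

*Proof.* For small $\eta>0$ define signed measures on the state space of $W$ by
$$\pi_m(dw)=\eta^{-1}\,\mathrm E_\nu\int\Phi_m(t)\,1(\eta<D(t)\le2\eta,\ W(t)\in dw)\,dt .$$
Let $\pi_m^0$ be the uniform distribution on $\{ve_m:\eta<v\le2\eta\}$.

As in Section 6.2, for almost every input and small $\eta$, the relevant times with $\eta<D(t)\le2\eta$ are the times $c-v$ with $c$ a clearing time and $\eta<v\le2\eta$. At such a time $W=ve_l$, where $l$ is the label of $c$. Continuity of $\Phi_m$, dominated convergence and Lemma 8 give
$$\|\pi_m-\pi_m^0\|_{TV}\to0,\qquad\eta\downarrow0. \tag{18}$$

Put $\Xi_w=2\eta^{-2}\int_0^\eta\Xi_{w,s}\,ds$ and $Y_m=\int\Xi_w\,\pi_m(dw)\in\mathcal M$. Define $\pi'_m$ and $Y'_m$ under $\nu'$ with the same $\Phi_m$. Then
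$$Y_m'-Y_m=\int(\Xi_w'-\Xi_w)\,\pi_m^0(dw)+\int(\Xi'_w-\Xi_w)\,(\pi_m-\pi_m^0)(dw)+\beta_m,$$
where $\beta_m=\int\Xi_w'\,(\pi'_m-\pi_m)(dw)$. Apply Lemma 7 and (16) to the first term, and (17) and (18) to the second. This gives
$$Y'-Y=(\mathcal S\mathcal D+\mathcal E)h+\beta .$$
Here $(\mathcal S\alpha)_m=\alpha_m+\sum_{j<m}\bar\sigma\alpha_j$, where $\bar\sigma$ is an average of shifts. The size of $\mathcal E$ tends to zero with $\eta$, uniformly in $\nu'$.

The operator $\mathcal S$ is triangular with identity diagonal, so its inverse has size bounded in terms of $K$. The inverse of $\mathcal D$ has size at most $C$. Fix $\eta$ so small that $\mathcal L=\mathcal S\mathcal D+\mathcal E$ is a bijection of $\mathcal M^K$ whose inverse has size at most $C$. This is possible because the Neumann series converges in total variation and its terms decay geometrically in both norms. Put
$$h^\flat=\mathcal L^{-1}(Y'-Y),\qquad h^\sharp=-\mathcal L^{-1}\beta .$$

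By (P3), $\bar Y_m(y)$ is a linear combination of expectations of products as in (10). The only factor depending on $y$ is $1(g_L>y)$. Hence $\|Y'-Y\|\le Cd(\nu',\nu)$.

Lemma 4 allows arbitrary measurable $\Psi$, so $\|\pi_m'-\pi_m\|_{TV}\le C|h|_b$ for a fixed $b$. Each $\Xi_w'$ has mass at most $2/\eta$. Hence $\|\beta\|_{TV}\le C|h|_b$. □

*Proof of Theorem 2.* Suppose the theorem fails. Then there are admissible $\nu^n$ such that $h^n=\nu^n-\nu$ has norm $\delta_n=\|h^n\|>0$ and $d(\nu^n,\nu)/\delta_n\to0$. As $\delta_n\le2M$, we have $d(\nu^n,\nu)\to0$. Proposition 4 gives
$$\delta_n\le C\,d(\nu^n,\nu)+C|h^n|_b , \tag{19}$$
so $\delta_n\to0$ by Lemma 5.

By Proposition 4 again, $h^n/\delta_n$ is the sum of a term tending to zero in $\|\cdot\|$ and a term bounded in total variation. By Helly's theorem, along a subsequence, the tails of $h^n/\delta_n$ converge in $L^1$ on every bounded interval. The limit is the tail $\bar h(y)=h(y,\infty]$ of a vector $h$ of finite signed measures on $(0,\infty]$.

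Let $f$ be a smooth statistic and put $\Gamma^n_j=\int_0^1\Gamma_j^{\nu+\theta h^n}d\theta$. Since $\delta_n\to0$, the inputs can be coupled on a bounded interval so that the arrival times agree with probability tending to one and the service times converge. Delays are continuous in the service times unless a probe enters a node exactly at an arrival time, which is a null event. Hence $\Gamma_j^n\to\Gamma_j^\nu$ pointwise.

By Lemma 4 these functions are uniformly Lipschitz and constant beyond a fixed point. So their derivatives converge weak-star in $L^\infty$. By (10) and (13),
$$0=\lim_n\frac{\mathrm E_{\nu^n}f-\mathrm E_\nu f}{\delta_n}=\lim_n\sum_j\int\frac{\bar h^n_j}{\delta_n}\,d\Gamma_j^n=\sum_j\int\bar h_j\,d\Gamma_j^\nu=\partial_h\mathrm E_\nu f .$$
Proposition 3 gives $h=0$. Thus $|h^n|_b/\delta_n\to0$ along the subsequence, which contradicts (19). □

### 6.5. Proof of Theorem 3

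First let $N$ be deterministic. The block following $i_{lL}$ is a function of cycles $lL+1,\dots,(l+1)L$. By Lemma 1 the blocks are independent with distribution function $Q_L^\nu$.

For a class of sets of Vapnik–Chervonenkis dimension $V$, the expected uniform deviation of the empirical measure of $q$ independent observations is at most $C\sqrt{V/q}$, with $C$ universal (Devroye and Lugosi 2001, Chapter 4). Orthants in $\mathbb R^{3L}$ have dimension $3L$. So $\mathrm E\sup|\hat Q_L-Q_L^\nu|\le CL/\sqrt N$, and this holds trivially for $L>N$ too. Summing over $L$ gives $\mathrm E\,d(\hat Q,Q^\nu)\le C/\sqrt N$.

By Lemma 1, with probability tending to one the random $N$ takes one of at most two deterministic values, both of order $n$. Hence
$$d(\hat Q,Q^\nu)=O_P(n^{-1/2}).$$

Let $c$ be the complexity of $\nu$. By Lemma 5 there is $d_0>0$ such that every stable $\nu'$ with complexity at most $c$ and $d(\nu',\nu)<d_0$ has $K'\ge K$ and $\lceil\Lambda'\rceil\ge\lceil\Lambda\rceil$. Such a tandem has exactly $K$ nodes and complexity $c$.

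With probability tending to one, $d(\hat Q,Q^\nu)\le n^{-1/3}$. On this event $\hat c\le c$ and $d(\hat\nu,\nu)\le3n^{-1/3}$. For large $n$ it follows that $\hat K=K$ and $\hat c=c$. Then $\nu$ competes in the minimization, so $d(\hat\nu,\nu)\le2d(\hat Q,Q^\nu)+1/n$. Theorem 2 with $M=c$ gives $\|\hat\nu-\nu\|=O_P(n^{-1/2})$. Since $\lambda_j=\bar\nu_j(0)>0$ and $1-F_j=\bar\nu_j/\lambda_j$, this implies (3). □

## 7. Discussion

In the model (1), seeing only the total delay of Poisson probes costs neither identifiability nor the parametric rate. The constant in Theorem 2, however, comes from a compactness argument and depends on the tandem. We expect it to be large for long or heavily loaded paths, where few probes find the network empty. The estimator is defined by an infinite-dimensional minimization, and we have given neither an efficient algorithm nor a limit distribution for it.

The proofs use probes at arbitrary distances from one another. They therefore do not cover the periodic scheme of Hansen and Pitts (2006), and we do not know whether periodic probes identify every stable tandem with $K\ge2$. Independence of the nodes is also essential, because it gives (6) its form as a diagonal term plus a mixture of rank-one terms. Traffic that visits several nodes, or probes of positive size, would require a substitute for that formula.
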